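# The Rules of Concentrated Differential Privacy: A Sharper Definition, an Optimal Conversion, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-concentrated differential privacy (zCDP), due to Bun and Steinke, is mostly used through a short list of rules: fixed prices for Gaussian, pure DP and bounded-range mechanisms, additive composition, postprocessing, and quadratic group privacy. We determine the best $(\varepsilon,\delta)$ guarantee that these rules can support.

Let $\delta_G(\rho,\varepsilon)$ be the exact privacy curve of the Gaussian mechanism with parameter $\rho$. We construct a strengthening of zCDP that obeys all the rules with unchanged constants and implies $(\varepsilon,C_\star\delta_G(\rho,\varepsilon))$-DP, for a universal constant $1.5<C_\star<1.78$. For zCDP itself no constant suffices. Conversely, no definition that compares neighbouring output distributions and obeys the rules can guarantee a smaller $\delta$, for any $\rho>0$ and any $\varepsilon\ge\rho+3\sqrt\rho$. The upper bound extends to fully adaptive composition, where the same constant is optimal as $\varepsilon\to\infty$.

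## 1 Introduction

A mechanism $M$ satisfies $(\varepsilon,\delta)$-differential privacy (DP) if
$$\Pr[M(x)\in E]\le e^\varepsilon\Pr[M(x')\in E]+\delta$$
for all events $E$ and all datasets $x,x'$ that differ in one row [DMNS06, DKM+06]. Guarantees are usually reported in this form, but it is inconvenient to calculate with.

Following Dwork and Rothblum [DR16], Bun and Steinke [BS16] proposed calculating with a single number instead. A mechanism is $\rho$-zCDP if the Rényi divergences between neighbouring output distributions satisfy $\mathrm D_\alpha(M(x)\|M(x'))\le\rho\alpha$ for all $\alpha>1$. The analyst looks up the price of each step, adds the prices, and converts the total to $(\varepsilon,\delta)$.

The conversion loses something. The natural benchmark is the Gaussian mechanism with parameter $\rho>0$, whose exact curve [BW18] is
$$\delta_G(\rho,\varepsilon)=\bar\Phi(z)-e^\varepsilon\bar\Phi(z+\mu),\qquad\text{where }\ \mu=\sqrt{2\rho},\quad z=\frac{\varepsilon-\rho}{\mu}.$$
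Here $\Phi$ is the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\varphi=\Phi'$. As $\varepsilon\to\infty$, the conversion of [BS16, Proposition 1.3] exceeds $\delta_G$ by a factor of order $\log(1/\delta)$. Even the best conversion for zCDP exceeds it by a factor of order $\sqrt{\log(1/\delta)}$.

An analysis that only looks up and adds prices never uses Rényi divergence. It remains valid under any other definition that obeys the same rules. We therefore ask how much of the loss is forced by the rules themselves.

**Definition 1.1 (The rules).** A *privacy definition* is a family of symmetric relations $\approx_\rho$, for $\rho\ge0$, between distributions on a common standard Borel space. We require that $\approx_\rho$ implies $\approx_{\rho'}$ when $\rho\le\rho'$. A mechanism is *$\rho$-private* if $M(x)\approx_\rho M(x')$ for all neighbouring $x,x'$. The rules are as follows.

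- **(R1) Gaussian mechanism.** $\mathcal N(a,\sigma^2)\approx_\rho\mathcal N(b,\sigma^2)$ for $\rho=(a-b)^2/2\sigma^2$.
- **(R2) Pure DP.** If $|\log(dP/dQ)|\le\eta$, then $P\approx_{\eta^2/2}Q$.
- **(R3) Adaptive composition.** Suppose $P\approx_\rho Q$, and the kernels $P_y,Q_y$ satisfy $P_y\approx_{\rho'}Q_y$ for every $y$. Then the two joint distributions are related by $\approx_{\rho+\rho'}$.
- **(R4) Postprocessing.** Applying one randomized map to both distributions preserves $\approx_\rho$.
- **(R5) Group privacy.** If $P_0\approx_\rho P_1\approx_\rho\cdots\approx_\rho P_k$, then $P_0\approx_{k^2\rho}P_k$.
- **(R6) Bounded range.** If $\log(dP/dQ)$ takes values in an interval of length $\eta$, then $P\approx_{\eta^2/8}Q$.

Bun and Steinke proved (R1)–(R5) for zCDP. Rule (R6), due to Cesar and Rogers [CR21], implies (R2) and gives the usual price of the exponential mechanism. Rule (R5) is ordinary group privacy applied to the mechanism that maps $x\in\{0,1\}^k$ to a sample from $P_{x_1+\cdots+x_k}$.

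Every pair of distributions is a mechanism on one binary row. So the least $\delta$ for which $\rho$-privacy implies $(\varepsilon,\delta)$-DP is
$$\delta_\approx(\rho,\varepsilon)=\sup\{P(E)-e^\varepsilon Q(E):P\approx_\rho Q,\ E\text{ an event}\}.$$

### 1.1 Our Definition: Sharp Concentrated Differential Privacy

The definition is built from one function. Let $J_\star$ be the pointwise least function $J:[0,1]\to[0,\infty)$ such that
$$\big(\mathbb E[J(U)]\big)^2+\big(\mathbb E|U-p|\big)^2\le J(p)^2\tag{1}$$
whenever $U$ is a finitely supported random variable in $[0,1]$ with mean $p$. We call $J_\star$ the *profile*. Put
$$\Psi(p)=\int_{1/2}^p\frac{du}{J_\star(u)},\qquad T_\nu(q)=\Psi^{-1}(\Psi(q)+\nu),\qquad T_\nu(0)=0,\quad T_\nu(1)=1.$$
Section 2 shows that these objects are well defined.

**Definition 1.2 (Sharp Concentrated Differential Privacy (sCDP)).** Write $P\simeq_\rho Q$ if, for every $\nu\ge0$ and every measurable $g$ with values in $[0,1]$,
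$$\mathbb E_P[T_\nu(g)]\le T_{\sqrt{\nu^2+2\rho}}\big(\mathbb E_Q[g]\big),\tag{2}$$
and the same holds with $P$ and $Q$ exchanged. A mechanism is *$\rho$-sCDP* if it is $\rho$-private under this definition.

Think of $T_\nu(q)$ as the largest value to which a computation of price $\nu^2/2$ can raise a probability $q$. Inequality (2) says that running the mechanism before such a computation adds at most $\rho$ to the price.

#### 1.1.1 Comparison to Gaussian Differential Privacy

Gaussian differential privacy (GDP) [DRS22] has exactly the curve $\delta_G$, but it violates (R2). For small $\eta$, it charges an $\eta$-DP step about $\pi/2$ times the price $\eta^2/2$ [CPA26]. Our definition keeps the prices and pays a constant factor in $\delta$ instead.

### 1.2 Results

#### 1.2.1 Conversion to Differential Privacy

Theorem 2.4 defines a constant $C_\star$ in terms of $J_\star$ and shows that $1.5<C_\star<1.78$.

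**Theorem 1.3.** sCDP obeys (R1)–(R6), and
$$\sqrt{2\rho}\text{-GDP}\ \Longrightarrow\ \rho\text{-sCDP}\ \Longrightarrow\ \rho\text{-zCDP}.$$
For all $\rho>0$ and $\varepsilon\ge0$, every $\rho$-sCDP mechanism satisfies $(\varepsilon,C_\star\delta_G(\rho,\varepsilon))$-DP.

Thus any existing zCDP analysis that uses only (R1)–(R6) proves this guarantee, with no change to the algorithm. Here are rounded values for $\rho=1/2$ and $\varepsilon=6.5$.

| Conversion | $\delta$ |
|---|---|
| [BS16, Proposition 1.3] | $1.5\cdot10^{-8}$ |
| [BS16, Lemma 3.6] | $2.1\cdot10^{-9}$ |
| [CKS20] | $8.5\cdot10^{-10}$ |
| Theorem 1.3, using $C_\star<1.78$ | $2.4\cdot10^{-10}$ |
| Gaussian mechanism | $1.4\cdot10^{-10}$ |

For fixed $\rho$, the factor saved in $\delta$ is unbounded as $\varepsilon$ grows. For fixed $\delta$, the saving in $\varepsilon$ is a lower-order term.

#### 1.2.2 Lower Bounds

The main result is that Theorem 1.3 cannot be improved by any change of definition that keeps the rules. Write $\mathrm{Ber}(p)$ for the Bernoulli distribution.

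**Theorem 1.4.** Let $\approx$ be a privacy definition and let $\rho>0$.

- **(a)** Suppose $\approx$ obeys (R3)–(R6). Then $\mathrm{Ber}(p)\approx_\rho\mathrm{Ber}(q)$ whenever $0<q<p<T_{\sqrt{2\rho}}(q)$. Moreover,
$$\delta_\approx(\rho,\varepsilon)\ge C_\star\,\delta_G(\rho,\varepsilon)\qquad\text{for all }\varepsilon\ge\rho+3\sqrt\rho.$$
- **(b)** Suppose $\approx$ obeys (R2)–(R5). Then $\delta_\approx(\rho,\varepsilon)\ge1.31\,\delta_G(\rho,\varepsilon)$ for all $\varepsilon\ge\rho+3\sqrt\rho$.
- **(c)** Suppose $\approx$ obeys (R1), (R3), (R4) and (R6). Then $\liminf_{\varepsilon\to\infty}\delta_\approx(\rho,\varepsilon)/\delta_G(\rho,\varepsilon)\ge C_\star$.

Taking $\nu=0$ in (2) gives $P(E)\le T_{\sqrt{2\rho}}(Q(E))$. By part (a), sCDP therefore has the best hypothesis-testing guarantee among all definitions obeying (R1)–(R6), and hence the best $\delta$ at every $\varepsilon\ge0$. For $\varepsilon\ge\rho+3\sqrt\rho$, that best value is exactly $C_\star\delta_G$. This range contains every $\varepsilon$ that [BS16, Proposition 1.3] returns for $\delta\le0.1$.

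Part (b) places the optimal factor for the original five rules between $1.31$ and $1.78$. Part (c) shows that $C_\star$ is still the limiting factor when group privacy is dropped.

#### 1.2.3 Fully Adaptive Composition

**Theorem 1.5.** Consider an interaction with any fixed finite number of rounds, in which the mechanism and its parameter in each round are chosen from the earlier outputs. Suppose each mechanism is $\eta$-GDP (price $\eta^2/2$), $\eta$-DP (price $\eta^2/2$), or $\eta$-bounded-range as in (R6) (price $\eta^2/8$). If the prices always sum to at most $\rho>0$, then the transcript satisfies $(\varepsilon,C_\star\delta_G(\rho,\varepsilon))$-DP for all $\varepsilon\ge0$.

For each fixed $\rho$, no smaller constant works for all such interactions and all large $\varepsilon$.

#### 1.2.4 Limits of zCDP

Section 5 contains two lower bounds for zCDP itself. The first confirms that Theorem 1.3 requires a new definition. It matches the known conversion [CKS20] asymptotically and is included for completeness.

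**Proposition 1.6.** For fixed $\rho>0$ and $\varepsilon\to\infty$,
$$\delta_{\mathrm{zCDP}}(\rho,\varepsilon)\ge(1-o(1))\,\frac{\sqrt{2\pi}}e\,z\,\delta_G(\rho,\varepsilon).$$

The second concerns $(\xi,\rho)$-zCDP, which requires $\mathrm D_\alpha\le\xi+\rho\alpha$. This implies $(\xi k\sum_{i\le k}1/i,\ k^2\rho)$-zCDP for groups of size $k$ [BS16, Proposition 5.3]. Bun and Steinke observe that the harmonic sum is unnecessary when $\rho=0$. It turns out to be necessary for every $\rho>0$, if the second parameter is kept at $k^2\rho$.

**Proposition 1.7.** Fix $\xi,\rho>0$. If every $(\xi,\rho)$-zCDP mechanism gives $(\xi_k,k^2\rho)$-zCDP for groups of size $k$, then $\xi_k\ge\xi k\log k-O_{\xi,\rho}(k)$.

### 1.3 Related Work

The conversions in [BS16] were sharpened by Canonne, Kamath and Steinke [CKS20] and by Asoodeh et al. [ALC+21]. Chen, Pandey and Awan [CPA26] recently found the optimal conversion from zCDP to GDP. These results hold for every zCDP mechanism, so Proposition 1.6 applies to them. Exact composition bounds are known for prescribed sequences of DP or bounded-range parameters [KOV15, MV16, DDR20]. They depend on the whole sequence, and not only on its total price.

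Fully adaptive composition was introduced in [RRUV16]. It holds without loss for Rényi DP and zCDP [FZ21, WRRW23] and for GDP [ST22, KTH22]. In the setting of Theorem 1.5, the first route loses an unbounded factor in $\delta$, and the second loses a constant factor in $\rho$. The residue filters of Regehr et al. [RHL+26] let the price of a step depend on the remaining budget. Definition 1.2 shares with that work the idea of testing a step together with the budget left after it. Our supermartingale argument is of the kind used in [FZ21, KTH22].

Recovering the missing factor in Hoeffding-type inequalities is a classical subject, going back to Eaton [Eat74]. The closest result is Pinelis's comparison of bounded-range martingales with Gaussians [Pin06], which we use only to prove $C_\star<1.78$. Inequality (1) is a relative of Bobkov's two-point inequality [Bob97] and of its reverse Gaussian form [BM00]. The Gaussian isoperimetric function arises from a similar extremal problem in the work of Mertens and Zamir [MZ77] on the variation of bounded martingales. Semigroups of trade-off curves, such as $(T_\nu)$, were studied by Awan and Dong [AD22].

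### 1.4 Further Work

We do not know a closed form for $C_\star$, or the exact optimum under (R1)–(R5) alone.

Our results also do not cover zCDP bounds obtained outside the rules. Examples are the bound for the discrete Gaussian [CKS20] and the exact zCDP prices of [HM25]. It would be useful to know which further prices can be added while keeping a constant factor.

## 2 The Profile

**Lemma 2.1.** The function $J_\star$ exists. It is concave, continuous and symmetric about $1/2$, and
$$2p(1-p)\le J_\star(p)\le\sqrt{p(1-p)}.$$
It satisfies (1) for every random variable $U$ in $[0,1]$.

*Proof.* Set $J_0=0$ and
$$J_{n+1}(p)=\sup_U\sqrt{(\mathbb E[J_n(U)])^2+(\mathbb E|U-p|)^2},\tag{3}$$
where $U\in[0,1]$ is finitely supported with mean $p$. Taking $U$ constant shows that $J_n$ increases with $n$. By induction, every solution of (1) dominates every $J_n$. The function $\sqrt{p(1-p)}$ is a solution, because
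$$\big(\mathbb E\sqrt{U(1-U)}\big)^2+(\mathbb E|U-p|)^2\le\mathbb E[U(1-U)]+\operatorname{Var}U=p(1-p).$$
So $\lim_nJ_n$ is finite. By (3) it is a solution, and it is therefore the least one.

Symmetry is inherited from the $J_n$. Taking $U\sim\mathrm{Ber}(p)$ gives the lower bound. Inequality (1) implies concavity, and hence continuity on $(0,1)$. The upper bound gives continuity at the endpoints. Finally, any $U$ is a uniform limit of its conditional expectations on finite partitions, so (1) extends to $U$ by continuity. ∎

### 2.1 Comparison with the Gaussian Profile

Let $I(p)=\varphi(\Phi^{-1}(p))$, with $I(0)=I(1)=0$. For $C\ge1$ let
$$I_C(p)=C\,I(p/C).$$
On $(0,1)$ we have $I_C''=-1/I_C$, and
$$\int_q^p\frac{du}{I_C(u)}=\Phi^{-1}(p/C)-\Phi^{-1}(q/C).\tag{4}$$
Since $I$ is strictly concave and $I(0)=0$, the value $I_C(p)$ is strictly increasing in $C$ for each $p>0$.

**Lemma 2.2.** Let $J:[0,1]\to[0,\infty)$ be continuous on $(0,1)$. Suppose it satisfies (1) whenever $U$ is uniform on two points. If $J(p_0)\ge I_C(p_0)$ for some $p_0\in(0,1)$ and $C\ge1$, then $J\ge I_C$ on $[0,p_0]$.

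*Proof.* Suppose not. Since $J-I_C\ge-I_C$ and $I_C(p)\to0$ as $p\to0$, the function $J-I_C$ attains a negative minimum over $[0,p_0]$ at an interior point $p$. For small $h>0$, minimality gives
$$\frac{J(p+h)+J(p-h)}2-J(p)\ge-\frac{h^2}{2I_C(p)}+o(h^2).$$
By (1), $J(p)\ge h$ and the left side is at most $\sqrt{J(p)^2-h^2}-J(p)\le-h^2/(2J(p))$. Letting $h\to0$ gives $J(p)\ge I_C(p)$, a contradiction. ∎

The function $I$ does not satisfy (1), since $I(1/2)<1/2$. The key fact is that it does satisfy (1) when the mean is small, however widely $U$ is spread. Put
$$z_0=3/\sqrt2,\qquad\beta=\bar\Phi(z_0)=0.016947\ldots$$

**Lemma 2.3.** If $U\in[0,1]$ has mean $p\le\beta$, then $(\mathbb E[I(U)])^2+(\mathbb E|U-p|)^2\le I(p)^2$.

*Proof.* The case $p=0$ is trivial. Otherwise write $p=\bar\Phi(t)$ with $t\ge z_0$, so that $I(p)=\varphi(t)$. Let
$$H(y)=\varphi(y)-y\bar\Phi(y),$$
so that $H'=-\bar\Phi$ and $H''=\varphi$. The tangent to $I$ at $\bar\Phi(y)$ is $u\mapsto H(y)+yu$. By concavity, for all $u\in[0,1]$ and $x\in\mathbb R$,
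$$I(u)\le I(p)V(x)+(t+x)(u-p),\qquad\text{where }\ V(x)=\frac{H(t+x)+(t+x)p}{\varphi(t)}.\tag{5}$$
We have $V(0)=1$, $V'(0)=0$, and $V''(x)=e^{-tx-x^2/2}\le e^{-tx}$. Hence, for all $x$,
$$V(x)\le1+\frac{e^{-tx}-1+tx}{t^2}.$$

Fix $A>0$. Put $a=tA$, $m=\log(\sinh(a)/a)$, and $x_\pm=m/t\pm A$. The choice of $m$ makes $e^{-tx}-1+tx$ take the same value at $x_+$ and $x_-$, namely
$$R(a)=a\coth a-1+\log\frac{\sinh a}a.$$
Lemma A.1 shows that $R(a)\le t^2\big(\sqrt{1+a^2/t^2}-1\big)$ when $t\ge z_0$. Thus $V(x_\pm)\le\sqrt{1+A^2}$.

Use (5) with $x_-$ when $u\ge p$ and with $x_+$ when $u<p$. This gives
$$I(u)+A|u-p|\le I(p)\sqrt{1+A^2}+(t+m/t)(u-p).$$
Taking expectations,
$$\mathbb E[I(U)]+A\,\mathbb E|U-p|\le I(p)\sqrt{1+A^2}.$$
Divide by $\sqrt{1+A^2}$ and take the supremum over $A>0$. ∎

### 2.2 The Constant

The next theorem says that the tail of the profile is exactly that of a rescaled Gaussian.

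**Theorem 2.4.** There is a constant $C_\star\in(1.5,\,1.78)$ such that $J_\star\le I_{C_\star}$ on $[0,1]$, with equality on $[0,C_\star\beta]$.

*Proof.* Since $\bar\Phi(0.915)>0.18$, we have
$$I_{1.5}(0.27)<1.5\,\varphi(0.915)<0.394<2\cdot0.27\cdot0.73\le J_\star(0.27).\tag{6}$$
By Lemma 2.2, $J_\star\ge I_{1.5}$ on $[0,0.27]$.

Let $\kappa=\varphi(z_0)/\beta=2.481\ldots$. The ratio $J_\star(p)/p$ is at least $\kappa$ at $p=1.5\beta$ and equals $1$ at $p=1/2$. So it equals $\kappa$ at some $p_\star\in[1.5\beta,1/2]$. Define $C_\star=p_\star/\beta$. Then $J_\star(p_\star)=I_{C_\star}(p_\star)$, and Lemma 2.2 gives
$$J_\star\ge I_{C_\star}\quad\text{on }[0,p_\star].$$

Next we claim that $J_\star\le I_{C_\star}$ on $[p_\star,1]$. If not, then $J_\star(p)\ge I_C(p)$ for some $p\in(p_\star,1)$ and some $C>C_\star$. Lemma 2.2 would then give $J_\star(p_\star)\ge I_C(p_\star)>I_{C_\star}(p_\star)$, which is false.

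Now let $J=\min\{J_\star,I_{C_\star}\}$, and let $U$ have mean $p$.

- If $p\ge p_\star$, then $J(p)=J_\star(p)$. Since $J\le J_\star$, inequality (1) for $J$ follows from (1) for $J_\star$.
- If $p\le p_\star$, then $J(p)=I_{C_\star}(p)$. Since $J\le I_{C_\star}$, inequality (1) for $J$ follows from Lemma 2.3 applied to $U/C_\star$.

So $J$ solves (1), and minimality gives $J_\star\le J\le I_{C_\star}$ everywhere. Together with (6), this shows $C_\star>1.5$. The bound $C_\star<1.78$ is Lemma A.3. ∎

By (4), Theorem 2.4 and symmetry, $\Psi$ is a continuously differentiable bijection from $(0,1)$ onto $\mathbb R$. Hence each $T_\nu$ is an increasing homeomorphism of $[0,1]$, and
$$T_a\circ T_b=T_{a+b},\qquad\frac{\partial}{\partial\nu}T_\nu(q)=J_\star(T_\nu(q)).\tag{7}$$
In particular $T_\nu(q)$ is nondecreasing in $\nu$, so $\simeq$ is a privacy definition.

## 3 Properties of sCDP

This section proves Theorem 1.3 and the upper bound in Theorem 1.5. All hypotheses are symmetric in the two distributions, so it suffices to verify (2) in one direction.

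### 3.1 Pure DP and Bounded Range

**Lemma 3.1.** sCDP obeys (R6), and hence (R2).

*Proof.* Suppose $Z=\log(dP/dQ)$ satisfies $|Z-c|\le\eta/2$ for a constant $c$. Fix $g$ and $\nu$. If $\mathbb E_Q[g]\in\{0,1\}$, then $g$ equals that value almost surely under both distributions, and (2) holds.

Otherwise, we move the distribution and the function together. For $t\in[0,1]$, let $P_t$ have density proportional to $e^{tZ}$ with respect to $Q$, and let
$$g_t=T_{t\nu}(g),\qquad p(t)=\mathbb E_{P_t}[g_t]\in(0,1).$$
Both $Z$ and $J_\star$ are bounded, so we may differentiate under the expectation. By (7), Cauchy–Schwarz and (1),
$$\begin{aligned}
p'(t)&=\nu\,\mathbb E_{P_t}[J_\star(g_t)]+\mathbb E_{P_t}[(g_t-p(t))(Z-c)]\\
&\le\nu\,\mathbb E_{P_t}[J_\star(g_t)]+\tfrac\eta2\,\mathbb E_{P_t}|g_t-p(t)|\\
&\le\sqrt{\nu^2+\eta^2/4}\;J_\star(p(t)).
\end{aligned}$$
Thus $\Psi(p(1))-\Psi(p(0))\le\sqrt{\nu^2+\eta^2/4}$. This is (2) with $\rho=\eta^2/8$. ∎

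### 3.2 Composition and Postprocessing

**Lemma 3.2.** Let $P$ and $Q$ be distributions of $(y_1,\dots,y_k)$ given by kernels $P_i(\cdot\mid y_{<i})$ and $Q_i(\cdot\mid y_{<i})$. Suppose there are measurable functions $\rho_i=\rho_i(y_{<i})\ge0$ such that, for every transcript,
$$P_i(\cdot\mid y_{<i})\simeq_{\rho_i}Q_i(\cdot\mid y_{<i})\ \text{ for all }i,\qquad\sum_i\rho_i\le\rho.$$
Then $P\simeq_\rho Q$. Moreover, sCDP obeys (R3) and (R4).

*Proof.* Fix $g$ and $\nu$. Let $g_i(y_{\le i})$ be the expectation of $g$ when the remaining coordinates are drawn from the kernels of $Q$. Let
$$\nu_i=\sqrt{\nu^2+2(\rho-\rho_1-\cdots-\rho_i)}.$$
This number is determined by $y_{<i}$, and $\nu_{i-1}^2=\nu_i^2+2\rho_i$. So (2) for round $i$ gives
$$\mathbb E_P[T_{\nu_i}(g_i)\mid y_{<i}]\le T_{\nu_{i-1}}(g_{i-1}).$$
Since $\nu\le\nu_k$, we conclude that
$$\mathbb E_P[T_\nu(g)]\le\mathbb E_P[T_{\nu_k}(g_k)]\le T_{\nu_0}(\mathbb E_Q[g]),$$
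which is (2).

Rule (R3) is the case $k=2$ with constant prices. For (R4), a randomized map is a second round with identical kernels, which has price $0$ by Lemma 3.1. Then restrict (2) to functions of the second coordinate. ∎

### 3.3 Gaussian Mechanism

**Lemma 3.3.** sCDP obeys (R1). Every $\sqrt{2\rho}$-GDP mechanism is $\rho$-sCDP.

*Proof.* Let $\eta=\mu/\sqrt m$. The two distributions on $\{\pm1\}$ with means $\pm\tanh(\eta/2)$ have privacy loss $\pm\eta$. Take $m$ independent samples and output their sum divided by $\sqrt m$. By Lemmas 3.1 and 3.2, the two output distributions are related by $\simeq_\rho$.

As $m\to\infty$ they converge weakly to $\mathcal N(\pm\mu/2,1)$. So (2) holds for these Gaussians when $g$ is continuous. It extends to measurable $g$ by almost everywhere approximation and bounded convergence. An affine map now gives (R1).

By Blackwell's theorem, a $\mu$-GDP pair is a postprocessing of this Gaussian pair [DRS22], so the second claim follows from (R4). ∎

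### 3.4 Group Privacy

**Lemma 3.4.** sCDP obeys (R5).

*Proof.* Fix $g$ and $\nu$. Put $g_i=T_{(k-i)\nu/k}(g)$ and $r=\sqrt{\nu^2/k^2+2\rho}$. Since $g_{i-1}=T_{\nu/k}(g_i)$, inequality (2) gives
$$\mathbb E_{P_{i-1}}[g_{i-1}]\le T_r(\mathbb E_{P_i}[g_i]).$$
Chaining these inequalities with (7) gives $\mathbb E_{P_0}[T_\nu(g)]\le T_{kr}(\mathbb E_{P_k}[g])$. Finally, $kr=\sqrt{\nu^2+2k^2\rho}$. ∎

### 3.5 Relation to Differential Privacy and zCDP

**Lemma 3.5.** Let $P\simeq_\rho Q$ with $\rho>0$. Then, for every event $E$ and every real $\varepsilon$,
$$P(E)-e^\varepsilon Q(E)\le C_\star\,\delta_G(\rho,\varepsilon).$$
Moreover, $\mathrm D_\alpha(P\|Q)\le\rho\alpha$ for all $\alpha>1$.

*Proof.* Let $p=P(E)$ and $q=Q(E)$. By (2), $p\le T_\mu(q)$. We claim that
$$\Phi^{-1}(p/C_\star)\le\Phi^{-1}(q/C_\star)+\mu.$$
This is clear if $p\le q$. Otherwise $0<q<p<1$, and the claim follows from (4) and $J_\star\le I_{C_\star}$. The first assertion now follows from the identity
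$$\delta_G(\rho,\varepsilon)=\sup_y\big(\Phi(y+\mu)-e^\varepsilon\Phi(y)\big).$$

Since $T_\mu(0)=0$, the density $L=dP/dQ$ exists. The first assertion says that $\mathbb E_Q[(L-t)_+]$ is at most $C_\star$ times the same quantity for the Gaussian pair, for every $t>0$. Because
$$L^\alpha=\alpha(\alpha-1)\int_0^\infty t^{\alpha-2}(L-t)_+\,dt,$$
we obtain $\mathbb E_Q[L^\alpha]\le C_\star e^{\alpha(\alpha-1)\rho}$. Apply this to $P^{\otimes m}\simeq_{m\rho}Q^{\otimes m}$, take $m$-th roots, and let $m\to\infty$. ∎

Lemmas 3.1–3.5 prove Theorem 1.3 and the first assertion of Theorem 1.5.

## 4 Lower Bounds

Fix a privacy definition $\approx$. We first show that composition forces it to accept very small changes in a probability $p$ at any rate below $J_\star(p)$. Group privacy then joins the small changes into a large one.

We will use the following consequence of (R4). If $\mathrm{Ber}(q+d)\approx_\rho\mathrm{Ber}(q)$ with $d>0$, and $\theta\in[0,1]$, then
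$$\mathrm{Ber}(q'+d')\approx_\rho\mathrm{Ber}(q')\qquad\text{for all }\ q'\in[\theta q,\ \theta q+1-\theta],\quad0\le d'\le\theta d.\tag{8}$$
To see this, keep the bit with probability $d'/d$, and otherwise replace it by an independent bit of suitable bias.

### 4.1 Small Budgets

Call $j\ge0$ *attainable at $p$* if $\mathrm{Ber}(p+jh)\approx_{h^2/2}\mathrm{Ber}(p)$ for all sufficiently small $h\ge0$. Under (R2) or (R6), zero is attainable at every $p\in[0,1]$.

**Lemma 4.1.** Under (R3), (R4) and (R6), every $j\in[0,J_\star(p))$ is attainable at $p$.

*Proof.* We prove this for $J_n$ by induction on $n$. The case $n=0$ is vacuous.

Let $0\le j<J_{n+1}(p)$. By (3) and the induction hypothesis, there are a finitely supported $U$ with mean $p$, and a number $j_u$ attainable at each value $u$ of $U$, such that
$$j<j':=\sqrt{(\mathbb E[j_U])^2+(\mathbb E|U-p|)^2}.$$
Put $\sigma=\mathbb E[j_U]/j'$ and $s=\mathbb E|U-p|/j'$, so that $\sigma^2+s^2=1$. Define $P$ and $Q$ in two rounds.

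1. Under $Q$, draw $u$ from the law of $U$. Under $P$, reweight this law in proportion to $e^{sh\operatorname{sgn}(u-p)}$. By (R6), this round has price $s^2h^2/2$.
2. Under $Q$, output a sample of $\mathrm{Ber}(u)$. Under $P$, output a sample of $\mathrm{Ber}(u+j_u\sigma h)$. For small $h$, this round has price $\sigma^2h^2/2$.

The total price is $h^2/2$. The final bit has mean $p$ under $Q$. Under $P$ its mean is
$$p+sh\,\mathbb E|U-p|+\sigma h\,\mathbb E[j_U]+O(h^2)=p+j'h+O(h^2).$$
This exceeds $p+jh$ for small $h>0$. Discard $u$ and apply (8) with $\theta=1$. ∎

**Lemma 4.2.** Under (R2), (R3) and (R4), every $j\in[0,I_{1.31}(p))$ is attainable at $p$, for $p\in(0,1/2]$.

*Proof.* Run the recursion (3) using only variables $U=p\pm d$ with a fair sign and $d\ge0$. Call the increasing limit $J^{\mathrm{sym}}$.

The proof of Lemma 4.1 applies to $J^{\mathrm{sym}}$ with one change. In the first round, when $d>0$, let $P$ give the lower value probability $e^{-sh}/2$. The likelihood ratios are then $e^{-sh}$ and $2-e^{-sh}\le e^{sh}$, so (R2) gives the price $s^2h^2/2$. The mean of $u$ still increases by $shd+O(h^2)$. Hence every $j\in[0,J^{\mathrm{sym}}(p))$ is attainable at $p$.

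The function $J^{\mathrm{sym}}$ satisfies (1) for $U$ uniform on two points. It is bounded and midpoint concave, and therefore continuous on $(0,1)$. Since $\bar\Phi(0.3)>1/2.62$,
$$I_{1.31}(1/2)<1.31\,\varphi(0.3)<1/2\le J^{\mathrm{sym}}(1/2).$$
Lemma 2.2 gives $J^{\mathrm{sym}}\ge I_{1.31}$ on $[0,1/2]$. ∎

### 4.2 Arbitrary Budgets

**Lemma 4.3.** Assume (R4) and (R5). Let $0<q<p<1$, and let $J$ be positive and continuous on $[q,p]$. Suppose that, for each $r\in[q,p]$, every $j\in[0,J(r))$ is attainable at $r$. If $\int_q^pdu/J(u)<\sqrt{2\rho}$, then $\mathrm{Ber}(p)\approx_\rho\mathrm{Ber}(q)$.

*Proof.* Write the integral as $\theta^3\mu$, where $0<\theta<1$. For each $r\in[q,p]$, choose a relatively open neighbourhood $N_r$ of $r$ in $[q,p]$ such that
$$N_r\subseteq[\theta r,\ \theta r+1-\theta],\qquad\theta J\le J(r)\ \text{ on }N_r.$$
The rate $\theta J(r)$ is attainable at $r$. By (8), for all sufficiently small $h$,
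$$\mathrm{Ber}(q'+d')\approx_{h^2/2}\mathrm{Ber}(q')\qquad\text{for all }\ q'\in N_r,\quad0\le d'\le\theta^2J(r)h.$$
Fix a finite cover of $[q,p]$ by such neighbourhoods.

Let $h=\mu/k$. Choose $q=q_0<\cdots<q_k=p$ so that the integral of $1/J$ over each piece is $\theta^3h$. For large $k$, each piece lies in a member $N_r$ of the cover. Its length is then at most $\theta^3h\cdot J(r)/\theta=\theta^2J(r)h$. Thus $\mathrm{Ber}(q_{i+1})\approx_{h^2/2}\mathrm{Ber}(q_i)$ for every $i$. Rule (R5) relates the endpoints at price $k^2h^2/2=\rho$. ∎

*Proof of Theorem 1.4(a) and (b).* The first assertion of (a) follows from Lemmas 4.1 and 4.3 with $J=J_\star$.

For the bounds on $\delta_\approx$, let $C=C_\star$ in case (a) and $C=1.31$ in case (b). The condition $\varepsilon\ge\rho+3\sqrt\rho$ says that $z\ge z_0$. For $0<\mu'<\mu$, put
$$p=C\bar\Phi(z)\le C\beta,\qquad q=C\bar\Phi(z+\mu').$$
Every rate below $I_C$ is attainable on $[q,p]$. In case (a) this follows from Lemma 4.1 and Theorem 2.4, and in case (b) from Lemma 4.2. By (4), $\int_q^pdu/I_C(u)=\mu'$. So Lemma 4.3 gives $\mathrm{Ber}(p)\approx_\rho\mathrm{Ber}(q)$, and
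$$\delta_\approx(\rho,\varepsilon)\ge p-e^\varepsilon q=C\big(\bar\Phi(z)-e^\varepsilon\bar\Phi(z+\mu')\big).$$
Let $\mu'\to\mu$. ∎

### 4.3 Without Group Privacy

Here we spend nearly the whole budget on one Gaussian. We use the remainder, through Lemma 4.1, when the privacy loss lands just below $\varepsilon$.

The expansion $\bar\Phi(y)/\varphi(y)=1/y+O(y^{-3})$ and the identity $e^\varepsilon\varphi(z+\mu)=\varphi(z)$ show that, for fixed $\rho$ and $z\to\infty$,
$$\delta_G(\rho,\varepsilon)\sim\mu\,\varphi(z)/z^2.\tag{9}$$

*Proof of Theorem 1.4(c).* Fix $B>0$. Fix step functions $q,j$ on $\mathbb R$, with finitely many values and bounded support, such that $j(y)$ is attainable at $q(y)$ for every $y$. Let $h=B\mu/z$, and define $P$ and $Q$ in two rounds.

1. Run a Gaussian mechanism of price $\rho-h^2/2$. Let $Z$ be its log-likelihood ratio, and let $Y=(\varepsilon-Z)/h$.
2. Output a sample of $\mathrm{Ber}(q(Y)+j(Y)h)$ under $P$, and of $\mathrm{Ber}(q(Y))$ under $Q$.

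For large $z$ we have $P\approx_\rho Q$. Let $E$ be the event that the final bit is $1$. A change of measure in the first round gives
$$P(E)-e^\varepsilon Q(E)=\mathbb E_P\big[q(Y)+j(Y)h-e^{hY}q(Y)\big].$$
The integrand equals $h(j(Y)-Yq(Y))+O(h^2)$, and it vanishes for $Y$ outside a fixed bounded set.

Under $P$, the variable $Z$ is normal with variance $\mu^2-h^2$ and mean $(\mu^2-h^2)/2$. So the density of $Y$ is
$$\frac h{\sqrt{\mu^2-h^2}}\;\varphi\!\left(\frac{\mu z-hy+h^2/2}{\sqrt{\mu^2-h^2}}\right)=(1+o(1))\,\frac h\mu\,\varphi(z)\,e^{By-B^2/2},$$
uniformly on bounded sets. With (9), this yields
$$\liminf_{\varepsilon\to\infty}\frac{\delta_\approx(\rho,\varepsilon)}{\delta_G(\rho,\varepsilon)}\ge B^2\int\big(j(y)-yq(y)\big)e^{By-B^2/2}\,dy.$$

For $y\ge z_0$, Theorem 2.4 gives $J_\star(C_\star\bar\Phi(y))=C_\star\varphi(y)$. By Lemma 4.1, we may therefore let $(q,j)$ approximate $(C_\star\bar\Phi,C_\star\varphi)$ uniformly on $[z_0,N]$ and vanish elsewhere. Letting $N\to\infty$, we find that the limit inferior is at least
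$$C_\star B^2\int_{z_0}^\infty H(y)\,e^{By-B^2/2}\,dy,\qquad\text{where }\ H(y)=\varphi(y)-y\bar\Phi(y).$$
Since $H''=\varphi$, two integrations by parts give $B^2\int_{\mathbb R}H(y)e^{By-B^2/2}dy=1$. Since $0\le H(y)\le1+|y|$, the contribution of $y<z_0$ tends to $0$ as $B\to\infty$. This proves the claim. ∎

Unrolling the induction in Lemma 4.1 shows that these pairs are postprocessings of a transcript. That transcript consists of one Gaussian step followed by finitely many bounded-range steps, with total price at most $\rho$ on every branch. This proves the second assertion of Theorem 1.5.

## 5 Limits of zCDP

Both remaining propositions use a single rare event with large privacy loss.

**Lemma 5.1.** Let $\xi\ge0$ and $\rho,a>0$, and put $\ell=\xi+\rho+2a\sqrt\rho$. Suppose that
$$\ell e^{-a^2/4}\le\xi+\rho,\qquad0<p\le\min\big\{(1-e^{-a^2/4})e^{-a^2},\ 1-e^{-\rho}\big\}.$$
Then $P=\mathrm{Ber}(p)$ and $Q=\mathrm{Ber}(pe^{-\ell})$ satisfy $\mathrm D_\alpha\le\xi+\rho\alpha$ in both directions, for all $\alpha>1$.

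*Proof.* In one direction, $\mathrm D_\alpha(Q\|P)\le\mathrm D_\infty(Q\|P)\le-\log(1-p)\le\rho$.

For the other, put $\lambda=\alpha-1$, $w=\lambda\sqrt\rho$, and $b=\lambda(\xi+\rho\alpha)=\lambda(\xi+\rho)+w^2$. We have
$$e^{\lambda\mathrm D_\alpha(P\|Q)}\le1+p(e^{\lambda\ell}-1),\qquad\lambda\ell-b=a^2-(a-w)^2.$$
So it suffices to prove
$$pe^{a^2}e^{-(a-w)^2}(1-e^{-\lambda\ell})\le1-e^{-b}.$$
If $w\ge a/2$, the left side is at most $1-e^{-a^2/4}\le1-e^{-b}$. If $w<a/2$, it is at most
$$e^{-a^2/4}(1-e^{-\lambda\ell})\le\frac{\xi+\rho}\ell(1-e^{-\lambda\ell})\le1-e^{-\lambda(\xi+\rho)}\le1-e^{-b},$$
where the middle step uses concavity of $x\mapsto1-e^{-x}$. ∎

*Proof of Proposition 1.6.* Take $\xi=0$, $a=(z+1/z)/\sqrt2$ and $p=(1-e^{-a^2/4})e^{-a^2}$. Lemma 5.1 applies for large $z$, with $\ell=\varepsilon+\mu/z$. Therefore
$$\delta_{\mathrm{zCDP}}(\rho,\varepsilon)\ge p(1-e^{-\mu/z})\sim e^{-z^2/2-1}\mu/z.$$
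Compare this with (9). ∎

*Proof of Proposition 1.7.* Take a large constant $a_0=a_0(\xi,\rho)$, and define
$$a_{i+1}=\sqrt{(a_i+\sqrt\rho)^2+\xi},\qquad p_i=e^{-a_i^2-1}.$$
Lemma 5.1 with $a=a_i$ applies to each pair $\mathrm{Ber}(p_i),\mathrm{Ber}(p_{i+1})$. So the mechanism that maps $x\in\{0,1\}^k$ to a sample of $\mathrm{Ber}(p_{x_1+\cdots+x_k})$ is $(\xi,\rho)$-zCDP.

The recursion can be written as
$$a_{i+1}-a_i-\sqrt\rho=\frac\xi{a_{i+1}+a_i+\sqrt\rho}.$$
This first gives $a_i\ge a_0+i\sqrt\rho$, and then $a_i=i\sqrt\rho+O(\log(i+2))$. The right side is therefore $\xi/(2i\sqrt\rho)+O(i^{-2}\log i)$ for $i\ge2$. Summing,
$$a_k=k\sqrt\rho+\frac{\xi\log k}{2\sqrt\rho}+O(1).$$

At the order $\alpha=1+1/k$, the outcome $1$ alone gives
$$\mathrm D_\alpha(\mathrm{Ber}(p_0)\|\mathrm{Ber}(p_k))\ge(k+1)\log p_0-\log p_k=k^2\rho+\xi k\log k-O(k).$$
The assumed group guarantee bounds this by $\xi_k+k^2\rho+k\rho$. ∎

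## A Deferred Lemmas

### A.1 A Hyperbolic Inequality

The function $R(a)$ below also appears in [HM25], as the exact zCDP parameter of $2a$-bounded-range mechanisms.

**Lemma A.1.** For $a>0$ and $t\ge3/\sqrt2$,
$$R(a):=a\coth a-1+\log\frac{\sinh a}a\le t^2\Big(\sqrt{1+a^2/t^2}-1\Big).$$

*Proof.* Let $f(a)=\coth a-1/a>0$. Direct differentiation gives
$$R'=a(1-f^2),\qquad f'=1-f^2-2f/a.$$
Put $w=(1+2a^2/9)^{-1/2}$ and $g=\sqrt{1-w}$. We claim that $g\le f$.

Let $r=\sqrt{(1+w)/2}\in(1/\sqrt2,1)$. From $1-w^2=\frac29a^2w^2$ and $w'=-\frac29aw^3$, we get
$$g=\frac{aw}{3r},\qquad g'=\frac{w^2r}3.$$
Using $w=2r^2-1$, it follows that
$$g'-\Big(1-g^2-\frac{2g}a\Big)=\frac w{3r}\,(2r^4-r^2-3r+2).$$
The polynomial on the right is convex on $[1/\sqrt2,1]$. Its values at the endpoints are $2-3/\sqrt2<0$ and $0$, so it is nonpositive on that interval.

Consequently $(g-f)'<0$ wherever $g>f$. Since $g-f\to0$ as $a\to0$, the claim follows. Therefore
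$$R'(a)\le aw\le\frac a{\sqrt{1+a^2/t^2}}.$$
Integrate, using $R(0+)=0$. ∎

### A.2 An Upper Bound on the Constant

Let $G$ be a standard normal variable. We use the one-step case of a theorem of Pinelis.

**Lemma A.2 ([Pin06, Theorem 2.1]).** If $X$ has mean zero and takes values in an interval of length $2s$, then $\mathbb E[(x+X)_+^5]\le\mathbb E[(x+sG)_+^5]$ for every real $x$.

**Lemma A.3.** $C_\star<1.78$.

*Proof.* Let $N(x,v)=\mathbb E[(x+vG)_+^5]$. We show by induction on $n$ that
$$px+vJ_n(p)\le p^{4/5}N(x,v)^{1/5}\qquad\text{for all }p\in[0,1],\ x\in\mathbb R,\ v\ge0.\tag{10}$$
For $n=0$ this follows from Jensen's inequality.

For the inductive step, take $U$ as in (3). Let $X=\operatorname{sgn}(U-p)-\mathbb E[\operatorname{sgn}(U-p)]$. Then $X$ has mean zero, lies in an interval of length $2$, and satisfies $\mathbb E[UX]=\mathbb E|U-p|$. The square root in (3) equals $\sigma\,\mathbb E[J_n(U)]+s\,\mathbb E[UX]$ for some $\sigma,s\ge0$ with $\sigma^2+s^2=1$. By the induction hypothesis, Hölder's inequality and Lemma A.2,
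$$\begin{aligned}
\mathbb E\big[U(x+vsX)+v\sigma J_n(U)\big]&\le\mathbb E\big[U^{4/5}N(x+vsX,v\sigma)^{1/5}\big]\\
&\le p^{4/5}\big(\mathbb E[N(x+vsX,v\sigma)]\big)^{1/5}\\
&\le p^{4/5}N(x,v)^{1/5}.
\end{aligned}$$
Taking the supremum over $U$ proves (10) for $n+1$.

Let $n\to\infty$, and take $v=1$, $x=-0.6$ and $p=p_\star$. Since $J_\star(p_\star)=\kappa p_\star$, we obtain
$$p_\star\le\frac{N(-0.6,1)}{(\kappa-0.6)^5}.$$
The formula
$$N(-t,1)=(t^4+9t^2+8)\varphi(t)-(t^5+10t^3+15t)\bar\Phi(t)$$
gives $N(-0.6,1)<0.707$. Also $\kappa>2.481$ and $\beta>0.01694$. Hence
$$C_\star=\frac{p_\star}\beta<\frac{0.707}{1.881^5\cdot0.01694}<1.78.\qquad∎$$
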